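# How Many Cluster Centres Identify a Factorial Model?

Claude

*Autonomous unpublished manuscript*

## Abstract

A factorial Gaussian model with $K$ factors of $M$ states has $M^K$ cluster centres. The algorithm of Sübakan, Traa, Smaragdis and Stein takes all of them as input, although the assignment matrix has rank only $K(M-1)+1$, and those authors asked whether fewer would do. For all $M,K\ge2$ we determine the smallest number of unlabelled centres that identify a generic dictionary. The rank bound is never attained. With three or more factors, one additional centre is enough, unless $M=K=3$. With two factors, about $12M/5$ centres are needed, against a rank of $2M-1$. We also determine exactly how many centres an adversary must delete to destroy identifiability.

## 1 Introduction

In a factorial mixture model or factorial HMM [2], an observation is a noisy sum of $K$ vectors, one from each of $K$ blocks of $M$ vectors. Sübakan et al. [1] learn the blocks in two stages. They first cluster the data to obtain the $M^K$ possible sums, and then work out which combination of states produced each sum. The first stage requires every combination to appear in the data.

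If the centres were labelled by their combinations, $K(M-1)+1$ well-chosen centres would suffice. The closing section of [1] points to this gap and proposes learning from fewer centres, the difficulty being that the labels are unknown.

We make two contributions. The main one is the exact limit of this proposal. Let $N_{\min}(M,K)$ be the smallest number of unlabelled centres that identify a generic dictionary. We prove that

$$
N_{\min}(M,K)=\begin{cases}K(M-1)+2, & K\ge3\ \text{ or }\ M=2,\\[2pt] \lceil (12M+3)/5\rceil, & K=2\ \text{ and }\ M\ge3,\end{cases}\tag{1}
$$

with exactly two exceptions: $N_{\min}(3,3)=9$ and $N_{\min}(4,2)=10$. So losing the labels costs about $2M/5$ centres when there are two factors, and only one when there are more. For $M\ge3$, the shared component and incoherence assumptions of [1] do not remove these costs.

The second contribution concerns the worst case. Identifiability survives the deletion of any set of fewer than $(M-1)M^{K-2}$ centres, and this number is sharp.

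### 1.1 Notation

Throughout, $M,K\ge2$, $d=K(M-1)$ and $[n]=\{1,\dots,n\}$. We identify a set with its indicator vector when speaking of spans and independence, and write $e_p$ for the indicator of a point $p$. For a vector $c$ and a set $E$ of coordinates, $c(E)=\sum_{p\in E}c_p$. A nonempty set $E$ is *zero-sum* if $c(E)=0$. When the entries of $c$ are distinct, we name coordinates by their entries.

### 1.2 Definitions and Background

**Dictionaries.** A dictionary is a matrix $O=[O^1,\dots,O^K]$ with blocks $O^k=[\mu^k_1,\dots,\mu^k_M]\in\mathbb R^{L\times M}$. The centre of a combination $a\in[M]^K$ is $x_O(a)=\sum_k\mu^k_{a_k}$. Two dictionaries are *equivalent* if they differ by permuting blocks, permuting columns within blocks, and translating the blocks by vectors with sum zero. These operations preserve the set of centres.

We call $O$ *generic* if the $d$ differences $\mu^k_m-\mu^k_M$, $m<M$, are linearly independent over $\mathbb Q$. This holds when they are independent over $\mathbb R$. It also holds for almost every $O$ in every dimension $L\ge1$.

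**Identifying sets.** A set $S\subseteq[M]^K$ *identifies* $O$ if every dictionary of the same size whose centres include $x_O(S)$ is equivalent to $O$. The learner is given only the set $x_O(S)$, without labels, weights or temporal order. If $S$ identifies $O$, this set determines all $M^K$ centres, which form the input to Algorithm 1 of [1]. Lemma 1 shows that the identifying sets are the same for all generic $O$. Their minimum size is $N_{\min}(M,K)$.

**Shared component model (SC-FM).** Here $\mu^k_M=s$ for every $k$. Every dictionary is equivalent to one of this form. It is *incoherent*, in the sense of [1], if $\langle\mu,s\rangle\le\langle\mu',\mu''\rangle$ and $\langle\mu,s\rangle\le\langle s,s\rangle$ for all non-shared columns $\mu,\mu',\mu''$.

**Background.** Like [1], the uniqueness theorem of Donoho and Stodden [3] for nonnegative parts-based models assumes that all combinations occur. The closest work on incomplete sets of combinations is by Behr and Munk [4]. They characterize identifiability for sources over a known finite alphabet, and show that $K$ particular combinations suffice when the mixing weights are positive and sum to one. In their setting each block consists of known multiples of a single vector, whereas our blocks are unrestricted.

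For binary factors, Slawski, Hein and Lutsik [5] relate uniqueness to the hypercube vertices lying in an affine span, and Lemma 1 adapts this idea to partitions. Kueng and Tropp [6] give an efficient algorithm under a condition that needs order $K^2$ observations. The binary case of (1) is elementary and is included for completeness. We know of no earlier determination of $N_{\min}$ for $M\ge3$.

Describing points through their affine dependencies is Gale duality [7]. For two factors, the question becomes whether a directed graph is determined by its cycle space, a subject developed by Whitney [8] and Thomassen [9]. Families of disjoint zero-sum sets spanning a hyperplane also occur in work of Qu and Lee [10] on facets of Minkowski sums. Here we need such families to be unique.

Beyond elementary facts about cycles and cuts, we use one external result.

**Whitney's theorem [8].** *Let $H$ be a simple 3-connected graph. If a multigraph without isolated vertices has the same edge set and the same cycles as $H$, then it has the same vertex stars.* (The star of a vertex is the set of edges at that vertex.)

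## 2 Identifiability

### 2.1 From centres to partitions

Each factor partitions $S$ according to its state. We call a collection $P_1,\dots,P_K$ of partitions of a finite set, each with at most $M$ cells, a *design*. The order of the partitions is ignored. The *span* $U$ of the design is the span of all its cells. This is the row space of the assignment matrix $R\in\{0,1\}^{KM\times|S|}$, and the observed centres are the columns of $OR$.

The cells of each partition add up to the all-ones vector, so $\dim U\le d+1$. We call the design *full* if equality holds. In a full design each partition has $M$ cells, and every linear dependency among the cells has a constant coefficient on each partition. This gives two facts.

* **(F1)** For any point $w$, a design is full if and only if the cells avoiding $w$ are $d$ independent vectors.
* **(F2)** In a full design, no cell is in the span of the other partitions. In particular, two partitions never share a cell. Any partition assembled from cells of the design is one of the $P_k$.

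A design is *rigid* if it is full and no other design on the same set has the same span.

**Lemma 1.** *A set $S$ identifies a generic dictionary $O$ if and only if its design is rigid.*

**Proof.** Suppose that the design is rigid and that $OR=O'R'$ for some assignment matrix $R'$. Let $c$ be a rational vector with $R'c=0$. Its entries sum to zero, so $Rc$ sums to zero within each block. Since $ORc=0$, genericity gives $Rc=0$. The row space of $R'$ therefore contains $U$, and equals $U$ by dimension.

By rigidity we may relabel $O'$ so that $R'=R$. Then $(O-O')R=0$. By fullness, $O-O'$ is constant on each block and these constants sum to zero. So $O'$ is equivalent to $O$.

If the design is not full, some $\alpha$ with $\alpha^\top R=0$ is not orthogonal to the assignment vector of an unobserved combination. For a large vector $v$, the dictionary $O+v\alpha^\top$ has the same observed centres but a different set of centres.

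If the design is full but not rigid, let $R'$ represent another design with span $U$. Write $R=TR'$ and put $O'=OT$, so that $O'R'=OR$. If $O'$ were equivalent to $O$, then $O\Pi R'=OR$ for some relabelling $\Pi$. Distinct combinations have distinct centres under a generic $O$, so $\Pi R'=R$. This contradicts the choice of $R'$. $\square$

The proof allows repeated columns in $R$. Hence a rigid design on any $N$ points shows that $N_{\min}\le N$.

### 2.2 Lower bounds

Call two distinct points $p,q\in S$ *twins* if $e_p-e_q\in U$.

**Lemma 2.** *Suppose that $S\subseteq[M]^K$ has a rigid design. Then (a) no cell is a singleton, (b) there are no twins if $M\ge3$, and (c) $|S|\ge d+2$.*

**Proof.** (a) If $\{p\}$ is a cell of $P_1$, it is not a cell of $P_2$. Moving $p$ to another cell of $P_2$ changes the design and preserves its span.

(b) The transposition of twins $p,q$ sends $u$ to $u-(u_p-u_q)(e_p-e_q)$, so it preserves $U$. By rigidity it permutes the partitions. Since $M\ge3$, it fixes a cell of each partition, and so fixes each partition by (F2). In a partition that separates $p$ from $q$, both must then be singletons. This contradicts (a).

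(c) Otherwise $U=\mathbb R^S$, which contradicts (b) if $M\ge3$. If $M=2$, expand $e_p$ in the basis formed by the all-ones vector and one cell of each partition. Some $P_k$ has a nonzero coefficient, and replacing it by $\{\{p\},S\setminus\{p\}\}$ preserves the span. By rigidity $\{p\}$ was already a cell, contradicting (a). $\square$

A full design on $d+2$ points has span $c^\perp$ for some nonzero $c$. All cells of any design with this span are zero-sum sets of $c$.

**Lemma 3.** $N_{\min}(3,3)\ge9$.

**Proof.** Suppose that a rigid design on eight points has span $c^\perp$. By Lemma 2, the entries of $c$ are distinct and each $P_k$ has a two-point cell $\{\gamma_k,-\gamma_k\}$. These three pairs are distinct, hence disjoint. The remaining entries form a fourth pair $\{\gamma_0,-\gamma_0\}$. We may take $\gamma_0>0$ and $0<\gamma_1<\gamma_2<\gamma_3$.

If the fourth pair were a cell of $P_k$, the last cell of $P_k$ would be a union of cells of the other partitions, contrary to (F2). So the other two cells of $P_k$ are triples. A zero-sum triple contains no pair of opposite entries, so it takes one entry from each remaining pair. Thus

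$$\gamma_0\in\{\gamma_i+\gamma_j,\ \gamma_j-\gamma_i\}\qquad(1\le i<j\le3).$$

If $\gamma_0=\gamma_3-\gamma_1$, the other two differences are too small, so $\gamma_1+\gamma_2=\gamma_0=\gamma_2+\gamma_3$. If $\gamma_0=\gamma_1+\gamma_3$, then $\gamma_0$ exceeds both $\gamma_1+\gamma_2$ and $\gamma_2-\gamma_1$. Both cases are impossible. $\square$

For $K=2$, a design is a bipartite graph $G$ whose vertices are the cells and whose edges are the points. It is full exactly when $G$ is connected and has $M$ vertices on each side. The space $U^\perp$ consists of the edge weightings that sum to zero at every vertex. It is spanned by the cycles, taken with alternating signs, and its minimal nonempty supports are the cycles.

**Lemma 4.** *Let $K=2$ and $M\ge3$. An identifying set of size $N$ satisfies $5N\ge12M+3$, unless $(M,N)=(4,10)$.*

**Proof.** By Lemma 2(a), all degrees in $G$ are at least two. No two vertices of degree two are adjacent, since the difference of their stars would give twins.

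Split the two sides as $A_2\cup A_3$ and $B_2\cup B_3$, where the subscript 2 means degree two and 3 means degree at least three. Put $n_i=|A_i|+|B_i|$, and let $h$ be the number of edges between $A_3$ and $B_3$. Then $N=2n_2+h$ and $3n_3\le N+h$, so

$$12M=6n_2+6n_3\le3(N-h)+2(N+h)=5N-h.\tag{2}$$

It remains to treat $h\le2$. Note that these $h$ edges are the only edges between $V_1=A_3\cup B_2$ and $V_2=B_3\cup A_2$.

If $h=0$, connectivity makes $V_1$ or $V_2$ empty. All degrees are then two on one side and at least three on the other. This is impossible because the sides have equal size.

If $h=1$, the edge $ab$ with $a\in A_3$ and $b\in B_3$ is a bridge. The vertex $a$ has a neighbour in $B_2$, which has another neighbour $a'\in A_3$. Reattaching the bridge from $a$ to $a'$ preserves all cycles and changes the design. This contradicts rigidity.

If $h=2$, call the two edges $f_1,f_2$. The pair $\{f_1,f_2\}$ is the sum of the stars of $A_3$ minus those of $B_2$, so it lies in $U$. Together with the stars of degree two, it partitions $S$ into pairs lying in $U$. Let $\iota$ exchange the two edges in every pair. It acts as $-1$ on $U^\perp$, so it preserves $U$, and by rigidity it permutes the two partitions. Since $n_2>0$, it fixes a cell, and so fixes both partitions.

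Thus $\iota$ is an automorphism of $G$ that exchanges the two neighbours of every vertex of degree two. The set $W$ of endpoints of $f_1,f_2$ is invariant under $\iota$. Every neighbour of $W$ outside $W$ has degree two, and so has both its neighbours in $W$. By connectivity, $n_3=|W|\le4$.

If (2) is strict, we are done. Otherwise $N+2=3n_3\le12$ and $12M=5N-2$, which forces $(M,N)=(4,10)$. $\square$

### 2.3 Lower bounds under incoherence

The obstructions above remain when both the true dictionary and its competitor must satisfy the assumptions of [1].

**Theorem 1.** *Let $M\ge3$. Suppose that $|S|\le d+1$, or that $K=2$ and $|S|<12M/5-2$. In every dimension $L$ there are inequivalent incoherent SC-FM dictionaries $O,O'$, with $O$ generic, such that the centres of $O'$ include $x_O(S)$.*

**Proof.** We record an SC-FM dictionary by its $d+1$ columns, with $s$ listed once. Its assignment matrix $\widetilde R$ has $d+1$ rows and row space $U$. Call the dictionary *collinear* if, for some unit vector $v$,

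$$s=-\eta v,\qquad \mu^k_m=(u^k_m-\eta)v,\qquad 0<\eta<u^k_m\quad(m<M).$$

It then satisfies the incoherence inequalities strictly, and so do all nearby SC-FM dictionaries.

If the design is not full, take a generic $O$ near a collinear dictionary and perturb it along a left null vector of $\widetilde R$. Only finitely many perturbations are equivalent to $O$, because an SC-FM dictionary is determined by its labelled centres.

Now let the design be full. A different design with the same span defines a linear map $O\mapsto O'$ through $O\widetilde R=O'\widetilde R'$. As in Lemma 1, $O'$ is inequivalent to $O$ whenever $O$ is generic. By continuity, it suffices to find such a map that sends some collinear dictionary to a collinear dictionary.

Suppose that a non-shared state $m$ of a factor $k$ occurs only once. The move in Lemma 2(a) changes only $\mu^k_m$, by a difference of two columns of another block. Taking $u^k_m$ large finishes this case.

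Otherwise, the proof of Lemma 2(b) shows that exchanging any twins $p,q$ changes the design. Write $p\preceq q$ if $p_k\in\{q_k,M\}$ for all $k$. If $p$ and $q$ are incomparable, then $x_O(p)-x_O(q)$ is $v$ times a linear form in the $u^k_m$ with coefficients of both signs. We can choose positive $u^k_m$ that make it vanish, and then $O'=O$. So it is enough to find incomparable twins.

If $|S|=d+1$, all pairs are twins, and we take $p_1=1$ and $q_1=2$.

Finally let $K=2$ and $N=|S|$, and suppose that all twins are comparable. Bridges are twins of one another, so they form a chain and there are at most three. Divide the other edges into series classes, two edges being in the same class if they lie on the same cycles. Put $t=N-2M+1$. Contracting the bridges and all but one edge of each class leaves a multigraph of cycle rank $t$ that has one vertex or minimum degree at least three. So there are at most $3t$ series classes.

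Two edges of a series class form a cut, so they agree on $U^\perp$ up to a fixed sign. Each series class therefore splits into at most two classes of twins. Twins on a cycle have the same alternating sign, so they share no vertex. They are then comparable only if one of them is $(M,M)$. Hence all these twin classes are singletons, except possibly one of size two. We obtain $N\le6t+4$, that is, $N\ge12M/5-2$. $\square$

## 3 Learning from Few Centres

### 3.1 Two states or two factors

**Lemma 5.** *There is a rigid design of size $K+2$ for $M=2$. For $K=2$ there is one of size $\lceil(12M+3)/5\rceil$ when $M=3$ or $M\ge5$, and one of size $10$ when $M=4$.*

**Proof.** *Two states.* Take $c=(1,\dots,1,-1,1-K)$, with $K$ ones. In a partition into two zero-sum cells, each cell has one negative entry, and the cell of coordinate $K+1$ contains exactly one of the ones. There are exactly $K$ such partitions, and they form a full design by (F1).

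*Two factors.* Let $H$ be a simple 3-connected cubic graph with $n$ white vertices, $n$ black vertices and $h$ edges between the colours. Subdivide each monochromatic edge by a vertex of the other colour. The resulting bipartite graph $G$ has

$$M=(5n-h)/2,\qquad N=6n-h=(12M+h)/5.$$

Let $G'$ be a design with the same span. Every nonempty edge set in $U$ contains a cut. Since $H$ is 3-edge-connected, the only such sets of size at most two are the stars of the subdividing vertices. The $2M$ cells of $G'$ are distinct and have total size $2N$. As all other cells of $G$ are triples, $G'$ must use all these pairs, and its other cells must be triples.

Suppressing the vertices of degree two in $G'$ gives a multigraph with the same edges and cycles as $H$. By Whitney's theorem, the triples of $G'$ correspond to the vertices $v$ of $H$, and the triple of $v$ takes one edge from each of the three paths leaving $v$.

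For $c\in U^\perp$, let $c_1,c_2,c_3$ be the weights of the edges of $G$ at $v$. They sum to zero, and none vanishes identically on $U^\perp$. The far half of a subdivided edge has weight $-c_i$. So the triple of $v$ is either its star in $G$ or consists of three far halves. In the second case, the three neighbours of $v$ in $H$ must also use far halves. By connectivity every edge of $H$ would then be subdivided, which is false. Hence $G'$ has the same cells as $G$, and $G$ is rigid by (F2).

We start from the following graphs.

| $H$ | white vertices induce | $h$ | $M$ |
|---|---|---|---|
| triangular prism | a triangle | 3 | 6 |
| $K_4$ | an edge | 4 | 3 |
| $K_{3,3}$ | a path on three vertices | 5 | 5 |
| cube | a star with three leaves | 6 | 7 |
| pentagonal prism | a path on five vertices | 7 | 9 |

Replacing a vertex of a cubic graph by a triangle preserves 3-connectivity. Replace one vertex of each colour by a triangle of that colour. This keeps $h$ fixed and increases $M$ by five. We thus reach $M=3$ and every $M\ge5$ with $3\le h\le7$, which gives the stated size.

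*The case $M=4$.* Take two disjoint 4-cycles. Match two opposite vertices of the first to two opposite vertices of the second by edges $f_1,f_2$. The weights of a general element of $U^\perp$ are $\pm u$ on $f_1,f_2$, and $\pm\alpha,\pm(u+\alpha),\pm\beta,\pm(u+\beta)$ on the other edges. The nonempty sets of size at most three in $U$ are therefore five pairs and the four stars of degree three.

By (F2), a full design cannot use all five pairs. Its eight cells have total size 20, so they are four pairs and the four triples. The triples already cover $f_1$ and $f_2$ twice, so the omitted pair is $\{f_1,f_2\}$. The design is rigid by (F2). $\square$

### 3.2 Adding states

From now on $K\ge3$. We want a vector $c$ of length $d+2$ such that $c^\perp$ is the span of exactly one design. We grow it from a short vector by adding layers of $K$ entries. Divisibility by $K-1$ will force every competing partition to pass through the layers in order.

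**Definition 1.** Let $r\ge1$, let $z\in\mathbb Z^I$ be nonzero with $|I|=Kr+1$, and let $y_1,\dots,y_K$ be distinct integers. A *frame* assigns to each $k\in[K]$ a set $E_k\subseteq I$ with $z(E_k)=y_k$ and an unordered family $\mathcal Z_k$ of $r$ zero-sum sets, such that:

* for each $k$, the set $E_k$ and the members of $\mathcal Z_k$ are pairwise disjoint;
* the $Kr$ members of $\mathcal Z_1,\dots,\mathcal Z_K$ are linearly independent.

We call $(z,y)$ a *seed of order $r$* if it has exactly one frame and $\sigma=\sum_k y_k$ is coprime to $K-1$.

**Lemma 6.** *A seed of order $r$ gives a rigid design on $K(M-1)+2$ points for every $M\ge r+2$.*

**Proof.** *Construction.* Put $\kappa=K-1$ and $n=M-r-1$. The points are $I$, which we call layer 0, further layers $\{p_{j,1},\dots,p_{j,K}\}$ for $j\in[n]$, and one more point $w$. Define

$$\theta_0=0,\qquad \theta_j=-(\sigma+\theta_{j-1})/\kappa.$$

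Let $c$ equal $z$ on $I$ and $y_k+\theta_j$ at $p_{j,k}$. Choose $c_w$ so that the entries sum to zero. For $j\ge1$, induction shows that

$$\kappa^j\theta_j\in\mathbb Z,\qquad \kappa^j\theta_j\equiv(-1)^j\sigma\pmod\kappa.\tag{3}$$

Let $L_{j,k}$ be layer $j$ with $p_{j,k}$ removed. Then

$$c(L_{j,k})=\sigma-y_k+\kappa\theta_j=-y_k-\theta_{j-1}.\tag{4}$$

The partition $P_k$ consists of the members of $\mathcal Z_k$, the cell $L_{1,k}\cup E_k$, the cells $L_{j,k}\cup\{p_{j-1,k}\}$ for $2\le j\le n$, and one cell containing all remaining points. By (4), these are $M$ zero-sum cells.

For a nonempty set avoiding $w$, call the last layer it meets its *depth*. Ordered by depth, the cells avoiding $w$ form a block triangular system. Those of depth zero are independent by assumption, and $L_{j,1},\dots,L_{j,K}$ are independent for each $j$. By (F1) the design is full, and its span is $c^\perp$.

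Now let $Q_1,\dots,Q_K$ be any design with span $c^\perp$. We consider only its cells avoiding $w$, which are independent.

*Step 1: counting cells by depth.* Take a zero-sum set of depth $j\ge1$. Multiply its sum by $\kappa^j$ and reduce modulo $\kappa$. By (3), earlier layers contribute zero, and each point of layer $j$ contributes the same unit. So the number of its points in layer $j$ is a positive multiple of $\kappa$. Since $2\kappa>K$, this number is $\kappa$, and any two such sets intersect.

Each $Q_i$ therefore has at most one cell of each positive depth, and so has at least $r$ cells inside $I$. The zero-sum subsets of $I$ span at most $Kr$ dimensions. Hence each $Q_i$ has exactly $r$ cells inside $I$ and exactly one cell $D_{j,i}$ of each depth $j\in[n]$. Define $\pi_j(i)$ so that $D_{j,i}$ meets layer $j$ in $L_{j,\pi_j(i)}$.

*Step 2: each $\pi_j$ is a permutation.* There are $Kr+K(j-1)$ cells of depth less than $j$. By dimension, they span all vectors of $c^\perp$ supported on the layers before $j$. If $\pi_j(i)=\pi_j(i')$ with $i\ne i'$, the difference of $D_{j,i}$ and $D_{j,i'}$ would be such a vector. This contradicts independence.

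*Step 3: consecutive layers are linked.* Let $j\ge2$. By (3) and (4), the integer $\kappa^{j-1}c(L_{j,\pi_j(i)})$ is nonzero modulo $\kappa$. So $D_{j,i}$ contains a point of layer $j-1$. The only available point is $p_{j-1,\pi_{j-1}(i)}$. As $j$ varies, this uses up layers $1,\dots,n-1$, so the rest of $D_{j,i}$ is $F_{j,i}:=D_{j,i}\cap I$. Put also $F_{1,i}=D_{1,i}\cap I$. By (4),

$$z(F_{1,i})=y_{\pi_1(i)},\qquad z(F_{j,i})=y_{\pi_j(i)}-y_{\pi_{j-1}(i)}\quad(j\ge2).$$

*Step 4: applying the seed.* Fix $j$. The disjoint union $F_{1,i}\cup\dots\cup F_{j,i}$ has sum $y_{\pi_j(i)}$. Assign this union, together with the $r$ cells of $Q_i$ inside $I$, to the index $\pi_j(i)$. By Step 2 this defines a frame, which must be the given one.

Thus the cells of $Q_i$ inside $I$ form $\mathcal Z_{\pi_j(i)}$ for every $j$. The families $\mathcal Z_k$ are distinct, so $k=\pi_j(i)$ does not depend on $j$. Moreover $F_{1,i}\cup\dots\cup F_{j,i}=E_k$ for every $j$. Hence $F_{1,i}=E_k$, the other $F_{j,i}$ are empty, and $Q_i=P_k$. $\square$

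### 3.3 Seeds for five or more factors

**Lemma 7.** *For every $K\ge5$ there is a seed of order one.*

**Proof.** Let $z\in\mathbb Z^I$ have $K+1$ entries, all nonzero. The *mass* $\rho(E)$ of a set is the sum of its positive entries. Call $z$ *good* if, among the bases of $z^\perp$ consisting of zero-sum sets, there is a unique basis $Z_1,\dots,Z_K$ of least total mass, and its masses are distinct.

For a good $z$, put $y_k=\rho(I)-\rho(Z_k)$, and let $E_k$ consist of the positive entries outside $Z_k$. This is a frame. In any frame $(E'_k,\{Z'_k\})_k$, disjointness gives

$$y_k=z(E'_k)\le\rho(I)-\rho(Z'_k),$$

so $\rho(Z'_k)\le\rho(Z_k)$. Minimality forces equality for every $k$. Goodness then gives $Z'_k=Z_k$, and equality in the display gives $E'_k=E_k$. It remains to find a good $z$ for which

$$\sigma\equiv\rho(I)-\sum_k\rho(Z_k)\pmod{K-1}\tag{5}$$

is a unit.

For $K=5$, take $z=(1,2,5,-2,-3,-4)$. Its zero-sum sets are exactly

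$$\{2,-2\},\ \{1,2,-3\},\ \{5,-2,-3\},\ \{1,5,-2,-4\},\ \{2,5,-3,-4\}.$$

If $x$ is orthogonal to these sets, the first four express $x$ in terms of $x_1,x_2$, and the last gives $x_2=2x_1$. So they are independent. Their masses are $2,3,5,6,7$, and $\sigma=17$ is coprime to 4.

For $K\ge6$, start from $(1,2,4,-1,-3,-5)$. Its zero-sum sets are exactly

$$\{1,-1\},\ \{1,2,-3\},\ \{4,-1,-3\},\ \{1,4,-5\},\ \{2,4,-1,-5\}.$$

They are independent by the same argument and have masses $1,3,4,5,6$. So this vector is good.

We lengthen a good vector by appending an entry $v$ with two properties: $|v|$ exceeds every mass in the lightest basis, and $-v$ is the sum of exactly one set of entries of sign opposite to $v$. Every zero-sum set containing $v$ then has mass at least $|v|$, and exactly one has mass $|v|$. The zero-sum sets of smaller mass avoid $v$ and span the old $z^\perp$. By basis exchange, a lightest basis for the new vector consists of a basis for the old vector and one set containing $v$. So the new vector is good, with one new basis mass $|v|$. If $v$ is negative, the right side of (5) decreases by $|v|$.

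Let $J_i=(2^{i+2}-(-1)^i)/3$, so that $J_0,J_1,\dots$ are $1,3,5,11,21,\dots$. We have $J_{i-2}+J_{i-1}=2^i$ for $i\ge2$, and $2^i<J_i<2^{i+1}$ for $i\ge1$. Each $J_i$ exceeds the sum of its predecessors by one or two, so the $J_i$ have distinct subset sums, as do the powers of two. For any $g\ge3$ we may therefore append

$$2^3,\ -J_3,\ 2^4,\ -J_4,\ \dots,\ 2^g$$

and obtain a good vector with $2g+1$ entries. For $g=3$ this gives $K=6$ and $\sigma=63$, which is coprime to 5.

For $K=2g+1$ or $K=2g+2$, append one or two further negative entries respectively, with increasing absolute values in $(2^g,2^{g+1})$. Every such choice is allowed, by uniqueness of binary expansions. With one entry, the added total ranges over $2^g-1\ge2g$ consecutive integers. With two, it ranges over $2^{g+1}-5\ge2g+1$ consecutive integers. In both cases we can make $\sigma\equiv1\pmod{K-1}$. $\square$

### 3.4 Three and four factors

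**Lemma 8.** *For $K=4$ there is a rigid design with $M=3$ on ten points, and a seed of order two.*

**Proof.** Take $c=(1,2,3,4,5,6,7,-6,-7,-15)$. In a partition into three zero-sum cells, each cell has one negative entry. Consider the following four partitions.

| with $-6$ | with $-7$ | with $-15$ |
|---|---|---|
| 1, 2, 3 | 7 | 4, 5, 6 |
| 2, 4 | 1, 6 | 3, 5, 7 |
| 1, 5 | 3, 4 | 2, 6, 7 |
| 6 | 2, 5 | 1, 3, 4, 7 |

If $x$ is orthogonal to all cells, the first column gives $x_4=x_1+x_3$, $x_5=x_2+x_3$ and $x_6=x_1+x_2+x_3$. The second then gives $x_3=x_1+x_2$, $x_2=2x_1$ and $x_7=x_1+x_6$. So $x$ is a multiple of $c$, and the span is $c^\perp$.

By (F2), any design with this span uses all four representations of 6, which are those in the first column. It also uses four different representations of 7. Disjointness forces the first three rows in turn. In the fourth row the only alternative to $\{2,5\}$ is $\{1,2,4\}$. This would violate (F1) with $w=-15$, since as indicator vectors

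$$\{1,2,4,-7\}-\{1,6,-7\}=\{2,4,-6\}-\{6,-6\}.$$

So the design is rigid.

Let $z$ be $c$ with $-15$ deleted, and let $y=(4,3,2,1)$. Completing each family of a frame by the complement of its union gives a design with span $c^\perp$. So the families are the four rows in some order, and each $E_k$ lies in the last column. The targets $1,2,3,4$, taken in this order, force rows $4,3,2,1$, each with a unique representation. Finally, $\sigma=10$ is coprime to 3. $\square$

**Lemma 9.** *For $K=3$ there is a rigid design with $M=4$ on eleven points, and a seed of order three.*

**Proof.** Take $c=(2,3,4,7,8,-1,-2,-3,-5,-6,-7)$ and the partitions

$$\begin{array}{llll}
\{2,-2\},&\{3,4,-7\},&\{8,-3,-5\},&\{7,-1,-6\};\\
\{3,-3\},&\{8,-1,-7\},&\{7,-2,-5\},&\{2,4,-6\};\\
\{7,-7\},&\{2,3,-5\},&\{4,-1,-3\},&\{8,-2,-6\}.
\end{array}$$

If $x$ is orthogonal to all cells, every coordinate is determined by $x_2,x_3,x_4$. In particular, $x_7=x_3+x_4$, $x_{-1}=x_3-x_4$, $x_{-5}=-x_2-x_3$ and $x_{-6}=-x_2-x_4$. The two triples containing 7 then give $x_4=2x_2$ and $2x_3=x_2+x_4$. So the span is $c^\perp$.

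Every partition into four zero-sum cells contains a pair, and there are only three zero-sum pairs. In a design with span $c^\perp$, each partition therefore has one pair and three triples. There are exactly ten zero-sum triples: the nine above and $\{3,-1,-2\}$. The design omits one of them. Since it covers every point three times, the omitted triple must be $\{3,-1,-2\}$. Rigidity follows from (F2).

Let $z$ be $c$ with $-6$ deleted, and let $y=(7,2,8)$. As in Lemma 8, the families of a frame are the three rows in some order. They leave the entries $\{7,-1\}$, $\{2,4\}$ and $\{8,-2\}$ uncovered. Each target is a subset sum of just one of these sets, in just one way. Finally, $\sigma=17$ is odd. $\square$

**Lemma 10.** *For $M=K=3$ there is a rigid design on nine points.*

**Proof.** The points are $a_{-1},a_0,a_1,b_0,b_1,b_2,g_1,g_{-1},g_{-3}$. Writing cells by juxtaposition, take

$$\begin{aligned}
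P_1&=\{a_{-1}b_0g_1,\ \ a_0b_1g_{-1},\ \ a_1b_2g_{-3}\},\\
P_2&=\{a_{-1}b_1,\ \ a_0b_2g_1g_{-3},\ \ a_1b_0g_{-1}\},\\
P_3&=\{a_{-1}b_2g_{-1},\ \ a_0b_0,\ \ a_1b_1g_1g_{-3}\}.
\end{aligned}$$

Solving from the values $t$ at $a_0$ and $u$ at $g_1$, we find that $U^\perp$ consists of the vectors equal to $t+iu$ at $a_i$, $-t+iu$ at $b_i$, and $iu$ at $g_i$. So the design is full. A set lies in $U$ exactly when it has equally many $a$'s and $b$'s and its subscripts sum to zero.

Put $F=\{a_{-1}b_1,\ a_0b_0,\ g_1g_{-1},\ a_1b_2g_{-3}\}$, and consider any partition into three cells lying in $U$. If $g_1g_{-1}$ is a cell, the cell containing no $g$ is $a_{-1}b_1$, $a_0b_0$ or their union. The partition is then a coarsening of $F$.

Otherwise each cell has one $a$ and one $b$. The six matchings give the subscript sums

$$(-1,1,3),\ (0,2,1),\ (1,0,2),\ (0,0,3),\ (-1,2,2),\ (1,1,1).$$

The first three force $P_1,P_2,P_3$, the fourth gives coarsenings of $F$, and the last two cannot be completed.

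Two partitions of a full design span five dimensions, while $F$ spans four. So a design with span $U$ uses at most one coarsening of $F$. The span of any two of the $P_k$ contains the all-ones vector and two cells of $F$. Adding a coarsening of $F$ therefore gives dimension at most $5+4-3=6<7$. Hence no coarsening is used, and the design is rigid. $\square$

### 3.5 The minimum number of centres

**Theorem 2.** *For all $M,K\ge2$, the number $N_{\min}(M,K)$ is given by (1), except that $N_{\min}(3,3)=9$ and $N_{\min}(4,2)=10$.*

**Proof.** By Lemma 1, the lower bounds are Lemmas 2–4. For the upper bounds, Lemma 5 covers $M=2$ and $K=2$. Lemma 6, applied to the seeds of Lemmas 7–9, covers $M\ge3$ for $K\ge5$, $M\ge4$ for $K=4$, and $M\ge5$ for $K=3$. The remaining pairs $(M,K)=(3,4),(4,3),(3,3)$ are the designs of Lemmas 8–10. $\square$

### 3.6 Arbitrary missing centres

**Theorem 3.** *Every $S\subseteq[M]^K$ that omits fewer than $(M-1)M^{K-2}$ combinations identifies every generic dictionary. Some $S$ that omits exactly this many identifies none.*

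**Proof.** For the second claim, omit the combinations with $a_1=1$ and $a_2\ne1$. The cell $\{a_1=1\}$ is then properly contained in $\{a_2=1\}$. Moving it to another cell of the second partition changes the design and preserves its span.

For the first claim, Lemma 1 lets us assume that the $d$ differences of $O$ are independent over $\mathbb R$. Suppose that the centres of $O'$ include $x_O(S)$. Each difference $\mu^k_m-\mu^k_{m'}$ with $m\ne m'$ is realized by $M^{K-1}$ disjoint pairs of combinations. More than $M^{K-1}-(M-1)M^{K-2}=M^{K-2}$ of these pairs lie in $S$. In particular $x_O(S)$ has affine dimension $d$, so the $d$ differences of $O'$ are also independent.

For such a dictionary, the difference of two centres whose labels differ in $j$ factors is realized by exactly $M^{K-j}$ ordered pairs. Hence any two centres of $O'$ that differ by $\mu^k_m-\mu^k_{m'}$ have labels differing in a single factor.

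Fewer than $M^{K-1}$ combinations are omitted. So for each $k$, the set $S$ contains $M$ combinations that differ only in factor $k$. Their labels under $O'$ differ pairwise in a single factor, which must be the same factor for all pairs. Thus $O^k$ is a translate of a block of $O'$, up to the order of its columns. By independence, different $k$ give different blocks.

The centres of $O'$ are therefore those of $O$ shifted by the sum $v$ of these translations. If $v\ne0$, the two sets share at most $M^{K-1}$ points. But $|S|>M^K-(M-1)M^{K-2}\ge M^{K-1}$. So $v=0$, and the dictionaries are equivalent. $\square$

## 4 Conclusions and Discussion

We have found how far the input to the algorithm of [1] can be reduced. In the best case, the $M^K$ centres can be replaced by $K(M-1)+2$ when $K\ge3$, apart from one exception, and by about $12M/5$ when $K=2$. In the worst case, identifiability is guaranteed exactly when the missing fraction is below $(M-1)/M^2$.

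These results concern exact centres. If one of our designs on $d+2$ points is known to be in use and the $d$ differences are independent over $\mathbb R$, recovery is also efficient. One computes the single affine relation among the centres, matches its coefficients with $c$ up to scale, and solves a linear system. We do not give an efficient algorithm for an unknown design or a bound on sensitivity to noise. The denominators in Lemma 6 grow exponentially with $M$, and it remains open whether $K(M-1)+2$ centres can suffice at inverse polynomial precision.
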